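# GRIL is Piecewise Affine: A Short Proof by Reparametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** GRIL is a vectorization of 2-parameter persistence modules. The main theorem of the D-GRIL paper of Mukherjee, Samaga, Xin, Oudot and Dey states that GRIL, as a function of the bifiltration, is affine on each stratum of an explicit hyperplane arrangement. We give a short proof from the definitions that treats all strata at once. For worms of length $\ell\le 2$, we obtain the theorem exactly as stated. For every $\ell\ge 3$, we show that the original statement is false because its arrangement lacks some hyperplanes, and the same proof establishes it once they are added. The proof also identifies the affine pieces, and hence the differential.

## 1 Introduction

To learn a filter function by gradient descent, one needs to know how a topological descriptor varies with that function. In 1-parameter persistence, the endpoints of the bars are values of the function, and the order of the simplices decides which values they are [1, 4]. With two parameters there is in general no barcode, and other descriptors are used. One of them is the Generalized Rank Invariant Landscape (GRIL) of [9]. In [7, Theorem 4.5], the authors state that GRIL is piecewise affine relative to an arrangement $\mathcal H$, and they build a learning pipeline on this result. All our references to [7] concern its arXiv text.

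In this paper, we derive piecewise affinity from one observation: stretching the parameter axes does not change a generalized rank. The argument applies to every worm length $\ell$ and gives an arrangement $\mathcal H^*$. For $\ell\le2$, which covers the experiments in [7], we have $\mathcal H^*=\mathcal H$. For $\ell\ge3$, the arrangement $\mathcal H^*$ is larger, and a graph with three vertices shows that $\mathcal H$ does not suffice.

The observation itself is known. Equivariance of persistence under increasing reparametrizations appears in Leygonie and Tillmann [5, Lemma 1.5] and, for several parameters, in Harrington, Tillmann and Torras-Pérez [2, Section 3]. The related principle that an order invariant function selects one of its arguments on each order type is classical in aggregation theory [6]. The idea that a single simplex coordinate sets the value of GRIL is taken from [7]. What we add is to move the grid lines of the worm together with the simplex coordinates.

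The argument in [7] needs considerably more. It introduces constraining simplex coordinates and uses their uniqueness on top-dimensional strata, which is stated without proof [7, Proposition 4.4]. It then reaches the remaining strata through the stability theorem of [9]. We use none of these steps. In fact, the last one is unavailable for the discrete worms of [7] when $\ell\ge2$ (Proposition 5.2). In related work, Scoccola et al. [8] reduce semilinearity of a descriptor to a condition on grids, which they verify for the Hilbert decomposition and the ordinary multiparameter landscape. For GRIL, that condition would still have to be checked and the arrangement identified.

## 2 Overview

A worm of width $d$ centered at the origin is a union of squares whose corners have coordinates among $-\ell d,\dots,-d,0,d,\dots,\ell d$. Put these numbers in one list with the coordinates of all the simplices. Two such lists with the same order differ by an increasing bijection of $\mathbb R$, so they give the same generalized rank.

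As $d$ grows, the order changes only when some $jd$ meets a simplex coordinate $u$, that is, when $d=u/j$. The value of GRIL is therefore zero or one of the numbers $u/j$. Which one it is depends only on how these numbers are ordered.

## 3 Background

Section 3.1 fixes notation for persistence modules, and Section 3.2 does so for arrangements.

### 3.1 Multiparameter persistent homology

Let $K$ be a simplicial complex with $n$ simplices, and give $\mathbb R^2$ the product order. A *bifiltration function* is a map $f\colon K\to\mathbb R^2$ with $f(\sigma)\le f(\tau)$ whenever $\sigma\subseteq\tau$. We write $f(\sigma)=(\sigma^x,\sigma^y)$. These $2n$ *simplex coordinates* identify the bifiltration functions with a cone $\mathcal F\subseteq\mathbb R^{2n}$.

Put $K^f_{\mathbf x}=\{\sigma: f(\sigma)\le\mathbf x\}$. Taking homology of these complexes, in a fixed degree and over a fixed field, gives the persistence module $M_f$.

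**Definition 3.1** (Generalized rank, [3]). Let $M$ be a persistence module and $I$ a connected subposet of $\mathbb R^2$. Then $\mathsf{rk}^M(I)$ is the rank of the composite
$$\varprojlim M|_I\longrightarrow M_{\mathbf x}\longrightarrow\varinjlim M|_I ,$$
which is the same map for every $\mathbf x\in I$.

**Remark 3.2.** Two properties are immediate from the definition, and the main proof uses no others.

1. Relabelling the diagram $M|_I$ by an order isomorphism does not change its generalized rank.
2. We have $\mathsf{rk}^M(I)\le\dim M_{\mathbf x}$ for every $\mathbf x\in I$.

### 3.2 Arrangements of hyperplanes

An *arrangement* is a finite set of affine hyperplanes. Two points belong to the same *stratum* if, for each hyperplane, they both lie on it or both lie strictly on the same side of it. A map is *piecewise affine relative to the arrangement* if it is affine on every stratum in its domain, of whatever dimension.

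## 4 Differentiability of GRIL

We state the main theorem in Section 4.1 and read off the differential in Section 4.2. Complete proofs are in Appendix A.

### 4.1 GRIL as a piecewise affine map

Fix integers $k,\ell\ge1$.

**Definition 4.1** (Discrete $\ell$-worm, [7, 9]). The worm with center $\mathbf p\in\mathbb R^2$ and width $d>0$ is
$$W_d(\mathbf p)=\mathbf p+\bigcup_{j=1-\ell}^{\ell-1}\big[(j-1)d,\,(j+1)d\big]\times\big[(-j-1)d,\,(-j+1)d\big].$$

The index range printed in [7] omits the central square $j=0$, which would leave the 1-worm empty. We include that square. For $\ell\ge2$, omitting it affects neither the proof of Theorem 4.4 nor the counterexample for $\mathcal H$ in Section 5.

**Definition 4.2** (GRIL, [7, 9]). With the convention $\sup\emptyset=0$, set
$$\Lambda^{\mathbf p}(f)=\sup\{d>0:\mathsf{rk}^{M_f}(W_d(\mathbf p))\ge k\}.$$
For centers $\mathbf p_1,\dots,\mathbf p_s$, the GRIL vector is $\mathcal G=(\Lambda^{\mathbf p_1},\dots,\Lambda^{\mathbf p_s})$, a map on $\mathcal F$.

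**Definition 4.3** (Critical widths). Given a center $\mathbf p$, let $u_1,\dots,u_{2n}$ be the affine functions $\sigma^a-\mathbf p^a$ on $\mathbb R^{2n}$, where $\sigma\in K$ and $a\in\{x,y\}$. The *critical widths* at $\mathbf p$ are the zero function and the functions
$$u_r/j,\qquad 1\le r\le 2n,\quad j\in\{\pm1,\dots,\pm\ell\}.$$

Let $\mathcal H^*$ consist of the hyperplanes on which two critical widths at the same center agree. Each of the $s$ centers thus contributes
$$u_r=0\qquad\text{and}\qquad u_r=\pm\frac ij\,u_{r'}\qquad(r\ne r',\ \ 1\le i,j\le\ell).\tag{1}$$

The arrangement $\mathcal H$ of [7] comes from the equations $|u_r|=\rho\,|u_{r'}|$ with $\rho\in\{0,\dots,\ell\}$. It therefore consists of the hyperplanes $u_r=0$ and those in (1) for which $i/j$ or $j/i$ is an integer. In particular, $\mathcal H^*=\mathcal H$ when $\ell\le2$. Both arrangements contain the hyperplanes $\sigma^a=\tau^a$, so $\mathcal F$ is a union of strata.

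**Theorem 4.4.** *Let $K$, $k$, $\ell$ and $\mathbf p_1,\dots,\mathbf p_s$ be arbitrary. On each stratum of $\mathcal H^*$ in $\mathcal F$, each coordinate of $\mathcal G$ coincides with a single critical width. Hence $\mathcal G$ is piecewise affine relative to $\mathcal H^*$, and relative to $\mathcal H$ if $\ell\le 2$.*

*Overview of the proof:* On a stratum, the critical widths keep their order, so they always cut the $d$-axis into the same sequence of points and open intervals. By reparametrization, the rank depends only on which of these pieces contains $d$. The supremum is then always the same endpoint.

### 4.2 Differential of GRIL

Since the theorem names the affine pieces, differentiating requires no further geometry.

**Corollary 4.5.** *Let $f\in\mathcal F$ lie in a top-dimensional stratum of $\mathcal H^*$, let $\mathbf p$ be one of the centers, and put $d=\Lambda^{\mathbf p}(f)$. If $d=0$, all partial derivatives of $\Lambda^{\mathbf p}$ vanish at $f$. Otherwise, exactly one triple $(\sigma,a,j)$ with $j\in\{\pm1,\dots,\pm\ell\}$ satisfies $\sigma^a=\mathbf p^a+jd$. For this triple,*
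$$\frac{\partial\Lambda^{\mathbf p}}{\partial\sigma^a}=\frac1j,\qquad\frac{\partial\Lambda^{\mathbf p}}{\partial\mathbf p^a}=-\frac1j,$$
*and all other partial derivatives vanish.*

In [7, Theorem 4.7 and Corollary 4.8], the nonzero derivatives are given magnitude $1$. The next section shows that each of the magnitudes $1,\frac12,\dots,\frac1\ell$ occurs.

## 5 Examples

Both examples use homology in degree $0$ and a single center at the origin. We write $\Lambda$ for $\Lambda^{\mathbf 0}$.

### 5.1 Every ratio is needed

**Proposition 5.1.** *Let $K$ be the path with three vertices and edges $e_1,e_2$. Let $k=3$ and $1\le i,j\le\ell$. There is an open box $U\subseteq\mathcal F$, meeting the hyperplane $Z=\{e_1^x/i=e_2^x/j\}$, on which*
$$\Lambda=\min\{e_1^x/i,\ e_2^x/j\}.$$
*Every arrangement relative to which $\Lambda$ is piecewise affine contains $Z$.*

So no ratio $i/j$ can be dropped from (1) in general. For $\ell\ge3$ and $(i,j)=(\ell-1,\ell)$, the hyperplane $Z$ is not in $\mathcal H$. Together with Theorem 4.4, this shows that [7, Theorem 4.5] holds as printed exactly for the lengths $\ell\le2$.

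### 5.2 Continuity can fail

**Proposition 5.2.** *Let $K$ be an edge with its two vertices, let $k=2$, and let $\ell\ge2$. Then $\Lambda$ is not continuous on $\mathcal F$.*

This does not contradict the stability theorem of [9], which concerns worms swept out by a continuously sliding square. It shows that the theorem does not carry over to discrete worms, as [7, Proposition 4.3] assumes. The convergence statement for stochastic sub-gradient descent in [7, Corollary 4.6] also relies on Lipschitz continuity, and we make no claim about it.

## 6 Conclusion

Piecewise affinity of GRIL follows from the invariance of generalized rank under reparametrization, with no appeal to stability, monotonicity or genericity. The argument recovers the theorem of [7] for $\ell\le2$, corrects its arrangement for $\ell\ge3$, and gives the differential in both cases.

## Appendix A: Proofs

**Proof of Theorem 4.4.** Fix a stratum $S\subseteq\mathcal F$ and a center. Translate the plane so that the center is the origin, and write $W_d$ for its worm. The $u_r$ are now the simplex coordinates. For $f\in S$ and $d>0$, form the list
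$$L(f,d)=\big(u_1(f),\dots,u_{2n}(f),\ -\ell d,\dots,-d,0,d,\dots,\ell d\big).$$

*Step 1: the order of $L(f,d)$, ties included, determines $\mathsf{rk}^{M_f}(W_d)$.* Suppose that $L(f,d)$ and $L(f',d')$ have the same order. Piecewise linear interpolation gives an increasing bijection $\varphi\colon\mathbb R\to\mathbb R$ that takes the first list to the second, entry by entry. The order automorphism $\Phi=\varphi\times\varphi$ of $\mathbb R^2$ satisfies $\Phi\circ f=f'$, so $K^{f'}_{\Phi(\mathbf x)}=K^f_{\mathbf x}$ for all $\mathbf x$. It also maps each square of $W_d$ onto the corresponding square of $W_{d'}$. Thus $M_{f'}|_{W_{d'}}$ is $M_f|_{W_d}$ relabelled by $\Phi$, and the two ranks agree.

*Step 2: the supremum is a fixed critical width.* By the definition of $\mathcal H^*$, the order of the critical widths, ties included, is constant on $S$. List the nonnegative ones, without repetition on $S$, as $0=t_0<t_1<\dots<t_m$. For each $f\in S$, their values cut $(0,\infty)$ into the pieces
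$$(t_0,t_1),\ \{t_1\},\ (t_1,t_2),\ \dots,\ \{t_m\},\ (t_m,\infty).$$
The order of $L(f,d)$ depends only on which piece in this sequence contains $d$. Indeed, $0,u_1,\dots,u_{2n}$ are critical widths, so their order is fixed, as is the order of the multiples of $d$. Comparing $u_r$ with $jd$ for $j\ne0$ amounts to comparing $d$ with $u_r/j$, which on all of $S$ is either negative or one fixed $t_i$.

By Step 1, each piece therefore carries one value of the rank, the same for all $f\in S$. On the last piece this value is $0$: there $d>|u_r|$ for all $r$, so the complex is empty at the points of $W_d$ with first coordinate $-\ell d$. Hence the supremum in Definition 4.2 is the right endpoint $t_i$ of the last piece with rank at least $k$, or $t_0$ if there is no such piece. The index $i$ does not depend on $f\in S$. $\square$

**Proof of Corollary 4.5.** A top-dimensional stratum is open, and distinct critical widths take distinct values on it. So exactly one critical width takes the value $d$ at $f$, and by Theorem 4.4 it equals $\Lambda^{\mathbf p}$ near $f$. It is the zero function if $d=0$, and $(\sigma^a-\mathbf p^a)/j$ otherwise. The same expression holds for nearby centers, because moving $\mathbf p$ by $\mathbf z$ has the same effect as moving all values of $f$ by $-\mathbf z$. Differentiating it gives the result. $\square$

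**A criterion for the examples.** Let $K$ be a graph with exactly $k$ vertices, and use homology in degree $0$. Then $\mathsf{rk}^{M_f}(W_d)\ge k$ if and only if, for every $\mathbf x\in W_d$, the complex $K^f_{\mathbf x}$ has all $k$ vertices and no edge. Indeed, in that case the diagram is constant of dimension $k$. Otherwise some $K^f_{\mathbf x}$ has fewer than $k$ components, and Remark 3.2(2) applies. In coordinates, the rank is at least $k$ exactly when both of the following hold.

- **(V)** Every vertex coordinate is at most $-\ell d$.
- **(E)** No edge $e$ satisfies $f(e)\le(qd,(2-q)d)$ for an integer $q$ with $2-\ell\le q\le\ell$.

The points in (E) are the upper right corners of the squares of $W_d$.

**Proof of Proposition 5.1.** Let $U$ be the box in which all vertex coordinates lie in $(-\ell-\frac14,-\ell-\frac18)$ and
$$\big\|f(e_1)-(i,\tfrac32-i)\big\|_\infty<\tfrac1{8\ell},\qquad\big\|f(e_2)-(j,\tfrac32-j)\big\|_\infty<\tfrac1{8\ell}.$$
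All edge coordinates exceed $-\ell$, so $U\subseteq\mathcal F$. The center of $U$ lies on $Z$. Fix $f\in U$ and put $\mu=\min\{e_1^x/i,\,e_2^x/j\}$, so that $|\mu-1|<\frac1{8\ell}$. Condition (V) holds for $d\le\mu$ and fails for $d\ge1+\frac1{4\ell}$.

Now let $|d-1|<\frac1{4\ell}$. Each corner $(qd,(2-q)d)$ is then within $\frac14$ of $(q,2-q)$ in both coordinates, which gives three cases.

- If $q<i$, then $qd<i-\frac34<e_1^x$.
- If $q>i$, then $(2-q)d<\frac54-i<e_1^y$.
- If $q=i$, then $(2-q)d>\frac74-i>e_1^y$.

So $e_1$ violates (E) exactly when $e_1^x\le id$. Likewise, $e_2$ violates (E) exactly when $e_2^x\le jd$. Among all widths $d>1-\frac1{4\ell}$, the rank is therefore at least $3$ exactly for $d<\mu$. This gives $\Lambda(f)=\mu$.

Finally, suppose that an arrangement does not contain $Z$. Some point of $Z\cap U$ then lies on none of its hyperplanes, and hence in an open stratum. Near that point, $\Lambda$ agrees with different affine functions on the two sides of $Z$, so it is not affine on that stratum. $\square$

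**Proof of Proposition 5.2.** Place both vertices at $(-3\ell,-3\ell)$ and the edge at $(2,b)$, with $0\le b\le2$. Condition (V) says that $d\le3$. If $b=0$, only the corners with $q\in\{1,2\}$ can dominate the edge, and (E) says that $d<1$. If $b>0$, only the corner with $q=1$ can do so, and (E) says that $d<2$. Thus $\Lambda=1$ at $b=0$, while $\Lambda=2$ for $0<b\le2$. $\square$
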